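# Flatness and controllability of the 1D focusing cubic Schrödinger equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the focusing cubic Schrödinger equation in one space dimension is flat, with no smallness assumption. Every pair of functions of time that is Gevrey of order $s<2$ is the Cauchy datum at $x=0$ of a unique smooth solution defined for all real $x$. This solution is computed from the derivatives of the pair by a recurrence and a linear integral equation. For data of order 2, of any size, it exists on the same strip as for the linear equation. On an interval, we deduce an explicit Dirichlet control that joins any two $L^2$ states in any time and tracks a prescribed Gevrey output of order $s<2$ away from the end times. On the whole line, we prove that any two smooth functions are the values at times $0$ and $T$ of a smooth solution of the unforced equation, no condition being imposed at infinity. The analogous result holds in $L^2_{\rm loc}$.

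**Keywords:** nonlinear Schrödinger equation, flatness, exact controllability, output tracking, Gevrey classes, inverse spectral problem.

## 1. Introduction

The exact controllability of the cubic Schrödinger equation on an interval or on the circle was proved by Rosier and Zhang (2009) for small data and by Laurent (2010) for large data in large time. Niu and Xiang (2026) obtained it for large data in arbitrarily small time, with an internal control on the circle. These results prescribe the two ends of a trajectory, and they use observability inequalities for linear equations.

The flatness approach of Fliess et al. (1995) asks for more. It looks for a free function, the flat output, whose derivatives at time $t$ give the state and the control at time $t$. Martin, Rosier and Rouchon (2014, 2018) carried this out for the linear Schrödinger equation. Any Gevrey function of order $s<2$ is an admissible output, and rough initial states are first regularized by the flow on the line. Flatness was devised for nonlinear systems, and nonlinear equations of higher order in space than in time have been treated by power series or by theorems of Cauchy–Kovalevskaya type; see Lynch and Rudolph (2002), Dunbar et al. (2003), Laurent and Rosier (2020), and Laurent, Rivas and Rosier (2025). In these works the size of the output or the length of the interval is restricted. A Taylor expansion of the state cannot avoid this, because the soliton $\kappa e^{i\kappa^2t}/\cosh(\kappa x)$ has poles at $x=\pm i\pi/(2\kappa)$.

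We show here that the equation
$$
i\theta_t+\theta_{xx}+2|\theta|^2\theta=0 \tag{1}
$$
is flat without either restriction. The output is the pair $(\theta(t,0),\theta_x(t,0))$. We expand a nonlinear transform of the state instead of the state itself. The resulting series converges on the same disc as in the linear case, however large the output is. The transform is then inverted by a linear equation with a positive definite operator.

Two controllability results follow. On an interval, the scheme of Martin, Rosier and Rouchon works for (1) with data of any size, and a Gevrey output can be tracked along the way. On the line, (1) can be controlled "from infinity": any two states in $H^k_{\rm loc}(\mathbb R)$, $0\le k\le\infty$, are joined in any time by a solution of the unforced equation, with no bound at infinity. In particular, every smooth function on $\mathbb R$, whatever its growth, is the initial value of infinitely many global smooth solutions. Controllability without a bound at infinity was proved for linear equations on the half-line by Rosier (2000), whose scheme of approximation on increasing intervals we follow. For global flows of (1) on classes of non-decaying data, see Kotani et al. (2026).

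The proofs use the integrability of (1), due to Zakharov and Shabat (1972). The transform is the analogue, for their spectral problem, of the amplitude of Simon (1999). Its inversion (Lemma 3) and the Riccati equations below are forms of known facts on Weyl functions; see Sakhnovich et al. (2013). The closest earlier result is that of Domrin (2014). Using formal scattering data in Gevrey classes (Domrin, 2006) and the unitary symmetry of the focusing case, he showed that every local real-analytic solution of (1) extends to a strip parallel to the $x$-axis. This gives the existence part of Theorem 1 for analytic outputs. Such outputs cannot be cut off or glued, so they cannot be used to steer the state. Theorem 1 covers non-analytic outputs up to and including order 2, with bounds on a strip of optimal width. It is false for the defocusing equation.

Section 2 proves flatness (Theorem 1). Section 3 treats control and tracking on an interval (Theorem 4), and Section 4 treats the line (Theorem 6). Section 5 gives examples, which also show the limits of Theorem 1.

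We use the following notation. A smooth function $y$ on a compact interval $I$ is *Gevrey of order $s$* if $|y^{(p)}|\le C^{p+1}p!^s$ on $I$ for all $p\ge0$. A function $\theta(t,x)$ is *Gevrey of order $(s,1)$* on a compact set if $|\partial_t^p\partial_x^n\theta|\le C^{p+n+1}p!^s\,n!$ there. Put
$$
\|y\|_{\rho}=\sum_{p\ge0}\frac{\rho^{2p}}{(2p)!}\,\sup_I|y^{(p)}|. \tag{2}
$$
These norms are submultiplicative, since $\binom pj\le\binom{2p}{2j}$. Let $\mathcal G(I)$ be the Fréchet space of the $y\in C^\infty(I,\mathbb C^2)$ with $\|y\|_\rho<\infty$ for all $\rho>0$. It contains the Gevrey functions of order $s<2$. Cutoff functions of time are taken Gevrey of order $3/2$ unless another order is stated. Convergence in $C^\infty$ means uniform convergence of each derivative on compact sets, and $H^\infty_{\rm loc}=C^\infty$.

## 2. Flatness of the cubic Schrödinger equation

Given $y=(y_0,y_1)$, we want to solve (1) with
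$$
\theta(t,0)=y_0(t),\qquad \theta_x(t,0)=y_1(t). \tag{3}
$$

For a smooth function $q$ of $x$, define
$$
\mu_0=q,\qquad \mu_{n+1}=\partial_x\mu_n+\bar q\sum_{j+l=n-1}\mu_j\mu_l . \tag{4}
$$
Thus $\mu_1=q_x$ and $\mu_2=q_{xx}+|q|^2q$. The formal series $\mu=\sum_{n\ge0}\mu_nz^{-n-1}$ solves the Riccati equation
$$
\mu_x=z\mu-q-\bar q\mu^2. \tag{5}
$$
For a sequence $a=(a_n)_{n\ge0}$, set
$$
F_n(a)=-2|a_0|^2a_n+\bar a_0\sum_{j+l=n}a_ja_l-\bar a_1\sum_{j+l=n-1}a_ja_l . \tag{6}
$$

Now take $q=\theta(t,\cdot)$, where $\theta$ is any smooth function, and let
$$
D=\mu_t-i\big[(z^2+2|\theta|^2)\mu-z\theta-\theta_x+(\bar\theta_x-z\bar\theta)\mu^2\big].
$$
Then $D=\sum_{n\ge0}D_nz^{-n-1}$, with
$$
D_n=\partial_t\mu_n-i\mu_{n+2}+iF_n(\mu),\qquad iD_0=i\theta_t+\theta_{xx}+2|\theta|^2\theta. \tag{7}
$$
Differentiating $D$ in $x$ and using (5) gives
$$
D_x=(z-2\bar\theta\mu)D-D_0-\overline{D_0}\,\mu^2 .
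$$
Indeed, in $D_x-(z-2\bar\theta\mu)D$ the terms in $\mu_t$, $\mu$ and $\mu^3$ cancel, and the coefficients of $1$ and $\mu^2$ are $-D_0$ and $-\overline{D_0}$. In terms of coefficients,
$$
\partial_xD_n=D_{n+1}-2\bar\theta\sum_{j+l=n-1}\mu_jD_l-\overline{D_0}\sum_{j+l=n-1}\mu_j\mu_l . \tag{8}
$$

If $\theta$ solves (1) and (3), then $D_0=0$, and (8) gives $D_n=0$ for all $n$. The functions $a_n(t)=\mu_n(t,0)$ therefore satisfy
$$
a_0=y_0,\qquad a_1=y_1,\qquad a_{n+2}=-ia_n'+F_n(a). \tag{9}
$$
This recurrence involves only the output. From now on we take it as the definition of the $a_n$, and we introduce the *amplitude*
$$
A(t,\alpha)=\sum_{n\ge0}a_n(t)\frac{\alpha^n}{n!}. \tag{10}
$$

To recover the state, let $A$ be a function of one variable and fix $x$. Consider the linear system
$$
\begin{aligned}
Q(x,\beta)&=A(\beta)+\int_0^\beta A(\beta-\gamma)P(x,\gamma)\,d\gamma,\\
P(x,\beta)&=-\int_\beta^x\overline{A(\gamma-\beta)}\,Q(x,\gamma)\,d\gamma,
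\end{aligned} \tag{11}
$$
for $\beta$ between $0$ and $x$, and put $\mathcal N(A)(x)=Q(x,x)$. The flat parametrization is
$$
\Theta[y](t,x)=\mathcal N\big(A(t,\cdot)\big)(x). \tag{12}
$$
Note that $\Theta[y](t,\cdot)$ depends only on the derivatives of $y$ at time $t$.

**Theorem 1.** *Let $I$ be a compact interval, let $M,R>0$ be arbitrary, and let $y\in C^\infty(I,\mathbb C^2)$ satisfy*
$$
|y^{(p)}(t)|\le M\frac{(2p)!}{R^{2p}},\qquad p\ge0,\ t\in I. \tag{13}
$$
*Then $\Theta[y]$ is well defined on $I\times(-R,R)$, and it is the only $C^\infty$ solution of (1), (3) there. Moreover:*

*(i) For $r<R$, each derivative of $\Theta[y]$ is bounded on $I\times[-r,r]$ in terms of its order and of $M,R,r$. If a sequence $y^\nu$ satisfies (13) with the same $M,R$ and tends to $y$ in $C^\infty(I)$, then $\Theta[y^\nu]\to\Theta[y]$ in $C^\infty(I\times(-R,R))$.*

*(ii) If $y\in\mathcal G(I)$, then $\Theta[y]$ is a solution on $I\times\mathbb R$. If $y$ is Gevrey of order $s\in(1,2)$, then $\Theta[y]$ is Gevrey of order $(s,1)$ on every compact subset of $I\times\mathbb R$.*

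Hence, for $1<s<2$, the map $\theta\mapsto y$ is a bijection from the solutions on $I\times\mathbb R$ that are locally Gevrey of order $(s,1)$ onto the pairs of Gevrey functions of order $s$.

**Proof.** *Step 1. Convergence of the amplitude.*

Fix $t$ and write $d_{n,p}=a_n^{(p)}(t)$. Differentiating (9) gives
$$
d_{n+2,p}=-id_{n,p+1}+F_{n,p},\qquad n,p\ge0, \tag{14}
$$
where $F_{n,p}$ is the polynomial in the $d$'s and their conjugates given by Leibniz' rule for $F_n(a)^{(p)}$. By (6), $F_n$ is a sum of terms $\bar a_{n_1}a_{n_2}a_{n_3}$ over ordered triples with $n_1+n_2+n_3=n$, with coefficients of modulus at most 1. Hence
$$
|F_{n,p}|\le\sum_{\substack{n_1+n_2+n_3=n\\ p_1+p_2+p_3=p}}\binom{p}{p_1,p_2,p_3}\,|d_{n_1,p_1}d_{n_2,p_2}d_{n_3,p_3}|. \tag{15}
$$

Call $n+2p$ the *weight* of $d_{n,p}$. The entries of weight $N$ form a chain. Its *space end* is $d_{N,0}$, and its *time end* is the entry with $n\in\{0,1\}$. Relation (14) links neighbours in this chain through entries of lower weight. So either the space ends or the time ends can be prescribed freely, and they determine a unique solution of (14). Each entry is a polynomial in finitely many of the prescribed ends and their conjugates.

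Space and time jets were compared for small data by Laurent and Rosier (2020). For (14), smallness is not needed.

**Lemma 2.** *Let $(d_{n,p})$ solve (14) and let $\sigma\in(1/2,1]$. Let $(e_N)$ be either its space ends or its time ends, and assume $|e_N|\le MN!^\sigma R^{-N}$ for all $N$. Then for every $r\in(0,R)$ there is $C=C(M,R,r,\sigma)$ such that*
$$
|d_{n,p}|\le C\,(n+2p)!^\sigma\, r^{-n-2p},\qquad n,p\ge0 .
$$

*Proof of Lemma 2.* Let $S_N=\sum_{n+2p=N}|d_{n,p}|$. Moving along the chain from the prescribed end, we get
$$
S_N\le(N+1)\Big(|e_N|+\sum_{n+2p=N-2}|F_{n,p}|\Big).
$$
In (15), let $n+2p=N-2$ and $N_i=n_i+2p_i$. Vandermonde's identity gives
$$
\binom{p}{p_1,p_2,p_3}^2\le\binom{2p}{2p_1,2p_2,2p_3}\le\binom{N-2}{N_1,N_2,N_3}.
$$
Put $\gamma=\sigma-\frac12$ and $X_N=S_NR^NN!^{-1/2}$. Since $N+1\le3\sqrt{N(N-1)}$ for $N\ge2$, we obtain
$$
X_N\le(N+1)MN!^\gamma+3R^2\sum_{N_1+N_2+N_3=N-2}X_{N_1}X_{N_2}X_{N_3}, \tag{16}
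$$
the sum being empty for $N\le1$.

For an integer $\lambda\ge\lambda_0:=\lceil3/\gamma\rceil$, set
$$
\omega_N=\big((\lambda+1)\cdots(\lambda+N)\big)^\gamma=N!^\gamma\binom{N+\lambda}{N}^\gamma .
$$
Then $\omega_j\omega_l\le\omega_{j+l}$ and $\omega_{N-2}\le\lambda^{-2\gamma}\omega_N$. Let $B=2M\lambda_0!^\gamma$, which does not depend on $\lambda$. We claim that, for $\lambda$ large,
$$
X_N\le B\,\omega_N(N+1)^{-2}\qquad\text{for all }N. \tag{17}
$$
Because $\binom{N+\lambda}{N}\ge(N+1)^{\lambda_0}/\lambda_0!$, the first term on the right of (16) is at most half of this bound. There is an absolute constant $c$ such that
$$
\sum_{N_1+N_2+N_3=N-2}\ \prod_{i=1}^3(N_i+1)^{-2}\le c\,(N+1)^{-2}.
$$
If (17) holds at the lower indices, the second term in (16) is therefore at most $3cR^2B^3\lambda^{-2\gamma}\omega_N(N+1)^{-2}$. Choosing $\lambda$ with $6cR^2B^2\le\lambda^{2\gamma}$ proves (17) by induction.

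Finally, $\binom{N+\lambda}{N}\le(N+1)^\lambda$, so $S_N\le B(N+1)^\lambda N!^\sigma R^{-N}$. The lemma follows. ∎

Under (13), the time ends satisfy the hypothesis of Lemma 2 with $\sigma=1$ and with $M\max(1,R)$ in place of $M$, uniformly in $t$. For $|\alpha|\le r<r'<R$, the series for $\partial_t^pA$ is thus dominated by
$$
C\sum_{n\ge0}\frac{(n+2p)!}{n!}\,\frac{r^n}{(r')^{n+2p}}<\infty. \tag{18}
$$
So $A$ is smooth in $t$, and each $\partial_t^pA$ is holomorphic in the disc $|\alpha|<R$.

If $y$ is Gevrey of order $s\in(1,2)$, Lemma 2 applies with $\sigma=s/2<1$ and some radius. Using $(n+2p)!\le2^{n+4p}n!\,p!^2$, we find for every $L>0$ that
$$
|\partial_t^pA(t,\alpha)|\le C_L^{p+1}p!^s,\qquad t\in I,\ \alpha\in\mathbb C,\ |\alpha|\le L. \tag{19}
$$

*Step 2. The integral equation.*

**Lemma 3.** *Let $0<R\le\infty$.*

*(a) For $A\in C^\infty(-R,R)$ and $|x|<R$, system (11) has a unique continuous solution. The map $\mathcal N$ is continuous from $C^\infty(-R,R)$ to itself.*

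*(b) If $q=\mathcal N(A)$, the functions (4) satisfy $\mu_n(0)=A^{(n)}(0)$ for all $n$.*

*(c) The map $\mathcal N:C^\infty(\mathbb R)\to C^\infty(\mathbb R)$ is onto. If $\mathcal N(A)=\mathcal N(B)$ on $[-r,r]$, then $A=B$ on $[-r,r]$.*

*Proof of Lemma 3.* (a) Set $\beta=x\xi$ with $\xi\in[0,1]$, and define on $L^2(0,1)$
$$
K_xf(\xi)=x\int_0^\xi A\big(x(\xi-\xi')\big)f(\xi')\,d\xi'.
$$
System (11) becomes $Q=A(x\,\cdot)+K_xP$, $P=-K_x^*Q$. The operator $1+K_xK_x^*$ is at least $1$ on $L^2(0,1)$, and $K_x$ maps $L^2(0,1)$ into $C[0,1]$. Hence $1+K_xK_x^*$ is invertible on $C[0,1]$, and its inverse has norm at most $1+x^2\sup_{|\alpha|\le|x|}|A(\alpha)|^2$. Therefore
$$
\mathcal N(A)(x)=\big[(1+K_xK_x^*)^{-1}A(x\,\cdot)\big](1). \tag{20}
$$
The operators $K_x$ and $K_x^*$ on $C[0,1]$, and the vector $A(x\,\cdot)$, are smooth in $x$. Their $x$-derivatives depend continuously on $A\in C^\infty$. This proves (a).

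Before turning to (b) and (c), we derive equations for $P$ and $Q$. Write (11) as $Q=A+KP$, $P=-K^*Q$ in the variable $\beta$, where $A$ stands for $A(\beta)$. For a function $f(x,\beta)$, put $\tilde f(x,\beta)=\overline{f(x,x-\beta)}$. A change of variable gives $\widetilde{Kf}=K^*\tilde f$ and $\widetilde{K^*f}=K\tilde f$. Hence
$$
\tilde Q=\tilde A+K^*\tilde P,\qquad \tilde P=-K\tilde Q .
$$
The operators $K$ and $K^*$ gain one derivative in $\beta$, so $P$ and $Q$ are $C^1$ for $x\ne0$. They are continuous up to $x=0$. Differentiating (11), with $q=\mathcal N(A)$, gives
$$
Q_x=KP_x,\qquad P_x=-q(x)\tilde A-K^*Q_x .
$$
So the pair $(P_x+q\tilde Q,\ Q_x-q\tilde P)$ solves the homogeneous version of (11), and it vanishes. We have shown that
$$
P_x=-q(x)\tilde Q,\qquad Q_x=q(x)\tilde P,\qquad P(x,x)=0,\qquad Q(x,x)=q(x). \tag{21}
$$

(b) Fix $\ell\in(0,R)$ and let $z\to+\infty$. Write
$$
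\mathcal Lf(x)=\int_0^xf(x,\beta)e^{-z\beta}\,d\beta,\qquad\text{so that}\qquad \mathcal L\tilde f(x)=e^{-zx}\int_0^x\overline{f(x,\beta)}\,e^{z\beta}\,d\beta .
$$
By (21), the pairs $(1+\mathcal LP,\ \mathcal L\tilde Q)$ and $(-\mathcal LQ,\ e^{-zx}+\mathcal L\tilde P)$ solve
$$
\psi_1'=-q\psi_2,\qquad\psi_2'=\bar q\psi_1-z\psi_2, \tag{22}
$$
with initial values $(1,0)$ and $(0,1)$.

For large $z$, the equation $m(x)=\int_x^\ell e^{-z(x'-x)}(q+\bar qm^2)(x')\,dx'$ has a solution $m=O(1/z)$ on $[0,\ell]$, by contraction. It solves (5), and $m(\ell)=0$. Let $\psi$ solve (22) with initial value $(m(0),1)$. Then
$$
(\psi_1-m\psi_2)'=-\bar qm\,(\psi_1-m\psi_2),
$$
so $\psi_1=m\psi_2$ and $\psi_1(\ell)=0$. This means that
$$
m(0)\big(1+\mathcal LP(\ell)\big)=\mathcal LQ(\ell).
$$
The first line of (11) gives $\mathcal LQ(\ell)=\mathcal LA(\ell)\big(1+\mathcal LP(\ell)\big)+O(e^{-z\ell})$, and $\mathcal LP(\ell)\to0$. Integrating by parts, we get for every $N$
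$$
m(0)=\int_0^\ell A(\alpha)e^{-z\alpha}d\alpha+O(e^{-z\ell})=\sum_{n\le N}A^{(n)}(0)z^{-n-1}+O(z^{-N-2}).
$$
On the other hand, $w=m-\sum_{n\le N}\mu_nz^{-n-1}$ satisfies $w'=(z+O(1))w+O(z^{-N-1})$ and $w(\ell)=O(1)$. Integrating from $\ell$ down to $0$ gives $w(0)=O(z^{-N-2})$. Comparing the two expansions of $m(0)$ proves (b).

(c) Let $q\in C^\infty(\mathbb R)$. In the unknowns $U(\beta,\gamma)=P(\beta+\gamma,\beta)$ and $W(\beta,\gamma)=\overline{Q(\beta+\gamma,\gamma)}$, system (21) is the linear Goursat problem
$$
U_\gamma=-q(\beta+\gamma)W,\qquad W_\beta=\overline{q(\beta+\gamma)}\,U,\qquad U(\beta,0)=0,\qquad W(0,\gamma)=\overline{q(\gamma)} .
$$
Picard iteration gives a unique solution, which is smooth on $\mathbb R^2$. When $\beta\gamma\ge0$, its value at $(\beta,\gamma)$ depends only on the values of $q$ between $0$ and $\beta+\gamma$. Define $A\in C^\infty(\mathbb R)$ by the linear Volterra equation
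$$
A(x)+\int_0^xP(x,x-\gamma)A(\gamma)\,d\gamma=q(x). \tag{23}
$$
The functions $E_1=Q-A-KP$ and $E_2=P+K^*Q$ vanish for $\beta=x$. By (21), they satisfy $\partial_xE_1=q\tilde E_2$ and $\partial_xE_2=-q\tilde E_1$. This is the same Goursat problem with zero data, so $E_1=E_2=0$ and $\mathcal N(A)=q$.

Finally, if $\mathcal N(B)=q$ on $[-r,r]$, the solution of (11) associated with $B$ satisfies (21) for $|x|\le r$, so it equals $(P,Q)$. Then $B$ solves (23) on $[-r,r]$, and $B=A$ there. ∎

*Step 3. Verification of the equation.*

Let $\theta=\Theta[y]$. By Step 1 and (20), $\theta$ is smooth on $I\times(-R,R)$. The operators $K_x$ and $K_x^*$ extend holomorphically in $x$, the second one through $\overline{A(t,\bar\alpha)}$. For $r<R$, the inverse in (20) persists on a complex neighbourhood of $[-r,r]$, uniformly in $t\in I$. Hence $\theta$ and $\theta_t$ are real analytic in $x$.

By Lemma 3(b), $\mu_n(t,0)=a_n(t)$ for all $n$. The cases $n=0,1$ give (3). By (7) and (9), $D_n(t,0)=0$ for all $n$. Induction on $j$ in (8) then gives $\partial_x^jD_n(t,0)=0$ for all $j$ and $n$. Since $D_0$ is real analytic in $x$, it vanishes identically. Thus $\theta$ solves (1).

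The bounds in (i) follow from (18), Cauchy's estimates and (20). If $y^\nu\to y$ as in (i), each $a_n^\nu$ tends to $a_n$ in $C^\infty(I)$. The amplitudes then converge in $C^\infty$ by (18) and dominated convergence, and (20) gives the convergence of the solutions.

If $y\in\mathcal G(I)$, then (13) holds for every $R$, with $M$ depending on $R$. If $y$ is Gevrey of order $s\in(1,2)$, then by (19) so is $G=1+K_xK_x^*$ as a function of $t$, uniformly for $x$ in a complex neighbourhood of a given compact interval. The same holds for $H=G^{-1}$, by induction from
$$
H^{(p)}=-H\sum_{j=1}^p\binom pjG^{(j)}H^{(p-j)}.
$$
Cauchy's estimates in $x$ complete the proof of (ii).

*Step 4. Uniqueness.*

We use a standard Carleman argument; compare Isakov (1993). Let $w$ be the difference of two smooth solutions of (1), (3) on $I\times[0,\ell]$, extended by zero for $x<0$. Then $w$ is locally $H^2$, and $|iw_t+w_{xx}|\le C|w|$.

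Fix $t_0$ in the interior of $I$ and put $\psi=(\ell+1-x)^2-b(t-t_0)^2$, with $b$ so large that $\psi<1$ on $\partial I\times[0,\ell]$. We have $e^{\lambda\psi}(i\partial_t+\partial_x^2)e^{-\lambda\psi}=S+Z$, where
$$
S=i\partial_t+\partial_x^2+\lambda^2\psi_x^2,\qquad Z=-\lambda(i\psi_t+2\psi_x\partial_x+\psi_{xx})
$$
are respectively symmetric and skew-symmetric. Their commutator is
$$
[S,Z]=-8\lambda\partial_x^2+32\lambda^3(\ell+1-x)^2-2b\lambda .
$$
So for large $\lambda$, and $f\in H^2$ compactly supported in $\{x\le\ell\}$,
$$
\|(S+Z)f\|_{L^2}^2\ge\lambda^3\|f\|_{L^2}^2 .
$$

Let $c>1$, and let $\chi$ be a smooth function equal to $1$ on $[c,\infty)$ and to $0$ on $(-\infty,(1+c)/2]$. Taking $f=e^{\lambda\psi}\chi(\psi)w$ gives $\lambda^3\|f\|^2\le C\|f\|^2+Ce^{2\lambda c}$. Letting $\lambda\to\infty$, we find $w=0$ where $\psi>c$. Hence $w(t_0,\cdot)=0$ on $[0,\ell]$. Negative $x$ are handled by reflection. This proves Theorem 1. ∎

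## 3. Controllability and tracking on an interval

Consider (1) on $(0,T)\times(0,1)$ with
$$
\theta(t,0)=0,\qquad\theta(t,1)=u(t),\qquad\theta(0,\cdot)=\theta_0 . \tag{24}
$$

We use the following facts about the Cauchy problem on the line (Tsutsumi, 1987; Cazenave, 2003). For $g\in L^2(\mathbb R)$, equation (1) has a unique solution
$$
v_g\in C(\mathbb R,L^2(\mathbb R))\cap L^4_{\rm loc}(\mathbb R,L^\infty(\mathbb R))
$$
with $v_g(0)=g$. For each integer $j\ge0$, the map $g\mapsto v_g$ is continuous from $H^j(\mathbb R)$ to $C([0,T],H^j)\cap L^4(0,T;L^\infty)$. Note also that (1) is invariant under the time reversal $\theta\mapsto\overline{\theta(T-t,x)}$.

**Theorem 4.** *Let $T>0$, $\varepsilon\in(0,T/2)$, $s\in(1,2)$ and $\theta_0,\theta_1\in L^2(0,1)$. Let $y_d:[0,T]\to\mathbb C$ be Gevrey of order $s$. Then there is a control $u\in L^4(0,T)$ for which (1), (24) has a solution*
$$
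\theta\in C([0,T],L^2(0,1))\cap L^4(0,T;L^\infty(0,1))\cap C^\infty((0,T)\times[0,1]),
$$
*unique in this class, with*
$$
\theta(T,\cdot)=\theta_1,\qquad\theta_x(t,0)=y_d(t)\quad\text{for }t\in[\varepsilon,T-\varepsilon].
$$
*The control is Gevrey of order $s$ on compact subsets of $(0,T)$. It equals $\Theta[(0,y)](t,1)$, with $y$ given by (26) below.*

**Proof.** *Step 1. Smoothing.*

Analytic smoothing for localized data is well known; see for instance Hayashi and Kato (1997). We prove the uniform $L^2$ version that we need, using the parameter trick of Angenent (1990).

**Lemma 5.** *For each $m>0$ there is $\tau_0(m)>0$ with the following property. If $\|g\|_{L^2}\le m$ and $\operatorname{supp}g\subset[-L,L]$, then $v_g$ is real analytic on $(0,\tau_0)\times\mathbb R$. On each compact subset $E$ of this strip,*
$$
|\partial_t^p\partial_x^nv_g|\le C^{p+n+1}p!\,n!,\qquad C=C(m,L,E).
$$

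*Proof of Lemma 5.* For small real $b,c$ and $0\le t\le1$, the function
$$
w(t,x)=\frac1{\sqrt{1+bt}}\exp\Big(i\,\frac{bx^2/4+cx-c^2t}{1+bt}\Big)\,v_g\Big(\frac t{1+bt},\frac{x-2ct}{1+bt}\Big) \tag{25}
$$
and its conjugate $w^*$ solve
$$
iw_t+w_{xx}+\frac{2w^2w^*}{1+bt}=0,\qquad-iw^*_t+w^*_{xx}+\frac{2(w^*)^2w}{1+bt}=0,
$$
with initial data $e^{i(bx^2/4+cx)}g$ and $e^{-i(bx^2/4+cx)}\bar g$.

Regard this as a system for two independent unknowns, with complex parameters $|b|,|c|<\delta$. Choose $\delta=\delta(L)\le1/2$ so that both data have norm at most $2m$. On $(0,\tau_0)$ we have
$$
\|f_1f_2f_3\|_{L^1L^2}\le\tau_0^{1/2}\|f_1\|_{L^4L^\infty}\|f_2\|_{L^4L^\infty}\|f_3\|_{L^\infty L^2}.
$$
By the Strichartz estimates, the Picard iterates therefore converge in $C([0,\tau_0],L^2)\cap L^4L^\infty$, uniformly in $(b,c)$, for some $\tau_0\le1$ depending only on $m$. The limit is holomorphic in $(b,c)$ and bounded by $Cm$. By uniqueness in this space, it is given by (25) for real $b,c$.

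Fix $(t_0,x_0)\in(0,\tau_0)\times\mathbb R$. For $(t,x)$ near $(t_0,x_0)$, take
$$
b=\frac1t-\frac1{t_0},\qquad c=\frac12\Big(\frac{x_0}{t_0}-\frac xt\Big).
$$
By (25), $w(t_0,x_0+\eta)$ is the product of an explicit nonvanishing analytic factor and
$$
W(t,x)(\eta)=v_g(t,\,x+\eta t/t_0).
$$
So $W$ extends to a bounded holomorphic function on a complex neighbourhood of $(t_0,x_0)$, with values in $L^2(-1,1)$. The identity $\partial_\eta W=(t/t_0)\partial_xW$ holds in distributions for real $(t,x)$, hence also for complex $(t,x)$. Thus $W$ is holomorphic and bounded with values in $H^1(-1,1)$ on a smaller neighbourhood. The neighbourhoods and bounds depend only on $m,L,t_0,x_0$. Evaluating at $\eta=0$ and using Cauchy's estimates proves the lemma. ∎

For $g$ as in the lemma, write $Y_g(t)=(v_g(t,0),\partial_xv_g(t,0))$. This output is analytic on $(0,\tau_0)$. By the uniqueness in Theorem 1, $v_g=\Theta[Y_g]$ on $(0,\tau_0)\times\mathbb R$.

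*Step 2. Choice of the output.*

Extend $\theta_0$ and $\theta_1$ to odd functions $g_0$ and $g_1$ vanishing outside $[-1,1]$, and let $m>0$ bound their norms. The solutions
$$
v^0=v_{g_0},\qquad v^1(t,x)=\overline{v_{\bar g_1}(T-t,x)}
$$
are odd in $x$. Pick $0<\tau<\min(\varepsilon,\tau_0(m))$ and a Gevrey function $\phi$ of order $s$, equal to $1$ for $t\le\tau/2$ and to $0$ for $t\ge\tau$. Set
$$
y(t)=\phi(t)\,v^0_x(t,0)+\phi(T-t)\,v^1_x(t,0)+\big(1-\phi(t)-\phi(T-t)\big)y_d(t). \tag{26}
$$
This function is Gevrey of order $s$ on compact subsets of $(0,T)$, and it equals $y_d$ on $[\varepsilon,T-\varepsilon]$.

By Theorem 1, $\theta=\Theta[(0,y)]$ solves (1) on $(0,T)\times\mathbb R$, vanishes at $x=0$, and is locally Gevrey of order $(s,1)$. It equals $v^0$ for $t\le\tau/2$ and $v^1$ for $t\ge T-\tau/2$. Hence its restriction to $[0,1]$ and the control $u=\theta(\cdot,1)$ have all the stated properties.

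If $\theta'$ is another solution in the same class, then $w=\theta-\theta'$ vanishes at $x=0$ and $x=1$, and
$$
\frac{d}{dt}\|w\|_{L^2}^2\le C\big(\|\theta\|_{L^\infty}^2+\|\theta'\|_{L^\infty}^2\big)\|w\|_{L^2}^2 .
$$
Gronwall's lemma gives $w=0$. ∎

## 4. Controllability on the line

Fix $k\in\{0,1,2,\dots\}\cup\{\infty\}$. For a compact interval $I$, let $\mathcal S^k(I)$ be the set of distributional solutions of (1) in
$$
C(I,H^k_{\rm loc}(\mathbb R))\cap L^4(I,L^\infty_{\rm loc}(\mathbb R)).
$$
Two such solutions on adjacent intervals can be glued if they agree at the common time. By the equation, the elements of $\mathcal S^\infty(I)$ are $C^\infty$ on $I\times\mathbb R$.

**Theorem 6.** *Let $T>0$ and $\theta_0,\theta_1\in H^k_{\rm loc}(\mathbb R)$. There is $\theta\in\mathcal S^k([0,T])$ such that*
$$
\theta(0,\cdot)=\theta_0,\qquad\theta(T,\cdot)=\theta_1 .
$$
*Given $\varepsilon\in(0,T/2)$ and $y_d\in\mathcal G([0,T])$, one can require in addition that $\theta=\Theta[y_d]$ on $[\varepsilon,T-\varepsilon]\times\mathbb R$.*

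Applying the theorem on $[-T,0]$ and on $[0,T]$, we see that every $\theta_0\in H^k_{\rm loc}(\mathbb R)$ is the value at $t=0$ of a solution on $\mathbb R^2$ that vanishes for $|t|\ge T$. Varying $y_d$ gives infinitely many such solutions. No bound at infinity is asserted. Indeed, the theorem fails in $C([0,T],L^2(\mathbb R))\cap L^4L^\infty$, where solutions are unique.

**Proof.** It is enough to steer any state to zero in any time. We can then do so on $[0,\varepsilon/2]$ and, after time reversal, on $[T-\varepsilon/2,T]$. In between we use $\Theta[\phi y_d]$, where $\phi$ is a cutoff supported in $(\varepsilon/2,T-\varepsilon/2)$ and equal to $1$ on $[\varepsilon,T-\varepsilon]$.

*Step 1. Changing the state far from the origin.*

In an arbitrarily short time, the state outside a large interval can be replaced by almost any other, with little effect near the origin. This is where we need outputs that are very large in the norms (2) of large radius.

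**Lemma 7.** *For each $\rho>0$ there is $R=R(\rho)>\rho$ with the following property. Let $I=[t_0,t_1]$ and $y\in\mathcal G(I)$, and let $\varphi\in C^\infty(\mathbb R)$ agree with $\Theta[y](t_1,\cdot)$ on $[-R,R]$. Then there are $y^\nu\in\mathcal G(I)$, equal to $y$ near $t_0$, such that*
$$
\Theta[y^\nu]\to\Theta[y]\ \text{ in }C^\infty(I\times[-\rho,\rho]),\qquad\Theta[y^\nu](t_1,\cdot)\to\varphi\ \text{ in }C^\infty(\mathbb R).
$$

*Proof of Lemma 7.* Let $\Lambda$ be the Fréchet space of sequences $d=(d_p)$ in $\mathbb C^2$ such that $\|d\|_r=\sum_p|d_p|r^{2p}/(2p)!$ is finite for all $r$. The map $\eta\mapsto(\eta^{(p)}(0))_p$ from $\mathcal G([-1,1])$ to $\Lambda$ is onto. This is Borel's theorem for the Beurling class of the sequence $p!^2$ (Petzsche, 1988). By the open mapping theorem, there are $R'$ and $C$, depending only on $\rho$, such that every $d\in\Lambda$ has a preimage $\eta$ with
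$$
\|\eta\|_{\rho+1}\le C\|d\|_{R'} . \tag{27}
$$
Set $R=\max(R',\rho)+1$.

Let $A$ be the amplitude of $y$ at time $t_1$; it is an entire function. By Lemma 3(c), $\varphi=\mathcal N(B)$ for some $B\in C^\infty(\mathbb R)$ with $B=A$ on $[-R,R]$. The compact set
$$
E_\nu=\{\alpha\in\mathbb C:|\alpha|\le R\}\cup[-\nu,\nu]
$$
is star-shaped and has connected complement. The function equal to $A^{(\nu)}$ on the disc and to $B^{(\nu)}$ on the segment is continuous on $E_\nu$ and holomorphic in its interior. By Mergelyan's theorem (Rudin, 1987, Theorem 20.5), it is a uniform limit of polynomials on $E_\nu$. Integrate a close enough approximation $\nu$ times from $0$, with the initial values of $A$. This gives polynomials $A^\nu$ such that
$$
A^\nu\to A\ \text{ uniformly on }\{|\alpha|\le R\},\qquad A^\nu\to B\ \text{ in }C^\infty(\mathbb R).
$$

Let $(d^\nu_{n,p})$ be the solution of (14) with space ends $(A^\nu)^{(n)}(0)$, and put $d^\nu=(d^\nu_{0,p},d^\nu_{1,p})_p$. Since $A^\nu$ is a polynomial, Lemma 2 applies with $\sigma=1$ and any radius, so $d^\nu\in\Lambda$. By Cauchy's estimates, the space ends are bounded by $Mn!/R^n$ uniformly in $\nu$, and they converge to $A^{(n)}(0)$. Hence $d^\nu$ converges termwise to $d=(y^{(p)}(t_1))_p$. Lemma 2, with $R'<r<R$, and dominated convergence give $\|d^\nu-d\|_{R'}\to0$.

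Let $\eta^\nu$ be a preimage of $d^\nu-d$ as in (27). Let $\phi$ be a cutoff equal to $1$ near $t_1$ and supported in $\{t>\max(t_0,t_1-1)\}$. Put
$$
y^\nu(t)=y(t)+\phi(t)\,\eta^\nu(t-t_1).
$$
Then $\|y^\nu-y\|_{\rho+1}\to0$, and Theorem 1(i) gives the first convergence. The derivatives of $y^\nu$ at $t_1$ are given by $d^\nu$, so its amplitude at that time is $A^\nu$. Therefore $\Theta[y^\nu](t_1,\cdot)=\mathcal N(A^\nu)\to\mathcal N(B)=\varphi$. ∎

*Step 2. Moving a jump outward.*

Let $h\in H^k_{\rm loc}(\mathbb R)$ and $L>0$. We call $\theta$ an *$L$-broken solution on $[0,T]$ issued from $h$* if there are times $0=t_1<\dots<t_m<t_{m+1}=T$ and compactly supported functions $g_1,\dots,g_m\in H^k_{\rm loc}(\mathbb R)$ such that, for each $i\le m$:

- on $[t_i,t_{i+1})$, $\theta$ is the restriction of an element of $\mathcal S^k([t_i,t_{i+1}])$;
- $\theta(t)=v_{g_i}(t-t_i)$ for $t\ge t_i$ close to $t_i$;
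- $g_i=\theta(t_i^-)$ on $(-L,L)$, with the convention $\theta(0^-)=h$.

We set $\theta(T)=\theta(T^-)$. On $[0,T]\times(-L,L)$, such a function is a true solution with initial value $h$. For an integer $j\le k$, let
$$
|\theta|_{j,\rho}=\sup_t\|\theta(t)\|_{H^j(-\rho,\rho)}+\|\theta\|_{L^4_tL^\infty(-\rho,\rho)},
$$
taken over the time interval under consideration.

**Lemma 8.** *Let $\rho>0$ and $R=R(\rho)$. Let $g,h\in H^k_{\rm loc}(\mathbb R)$ agree on $(-R-1,R+1)$, with $g$ compactly supported. Let $0<\delta<\tau_0(\|g\|_{L^2}+1)$, let $L>0$, and let $j\le k$ be a nonnegative integer. Then there are $L$-broken solutions $\theta_\nu$ on $[0,\delta]$, issued from $h$ and equal to $v_g$ near $t=\delta$, such that $|\theta_\nu-v_g|_{j,\rho}\to0$.*

*Proof of Lemma 8.* We may increase $L$ so that $L>R+1$ and $\operatorname{supp}g\subset[-L,L]$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-L,L]$, and $\chi_0\in C_c^\infty(-R-1,R+1)$ equal to $1$ on $[-R,R]$. Take positive times $\tau_\nu\to0$ and functions $g_\nu\in C_c^\infty(\mathbb R)$ tending to $g$ in $H^j$. Let $w=v_{\chi h}$. For large $\nu$, we define $\theta_\nu$ on three intervals.

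On $[0,\tau_\nu]$, set $\theta_\nu=w$.

On $[\tau_\nu,2\tau_\nu]$, apply Lemma 7 to the output $Y_{\chi h}$ and the smooth target
$$
\varphi_\nu=\chi_0\,w(2\tau_\nu)+(1-\chi_0)g_\nu .
$$
This gives a smooth solution $\theta_\nu$, equal to $w$ near $t=\tau_\nu$, with
$$
\|\theta_\nu-w\|_{C^j([\tau_\nu,2\tau_\nu]\times[-\rho,\rho])}+\big\|\chi\big(\theta_\nu(2\tau_\nu^-)-\varphi_\nu\big)\big\|_{H^j}\le1/\nu .
$$
Put $f_\nu=\chi\,\theta_\nu(2\tau_\nu^-)\in C_c^\infty(\mathbb R)$. Since $w(2\tau_\nu)\to\chi h$ in $H^j$ and $\chi_0\chi h=\chi_0g$, we have $\varphi_\nu\to g$ in $H^j$. Hence $f_\nu\to g$ in $H^j$, with supports in a fixed compact set.

On $(2\tau_\nu,\delta]$, set
$$
\theta_\nu=\Theta\big[\phi\,Y_{f_\nu}(\cdot-2\tau_\nu)+(1-\phi)Y_g\big], \tag{28}
$$
where $\phi$ is a fixed cutoff equal to $1$ for $t\le\delta/2$ and to $0$ for $t\ge3\delta/4$. Set also $\theta_\nu(2\tau_\nu)=f_\nu$. Then $\theta_\nu(t)=v_{f_\nu}(t-2\tau_\nu)$ on $[2\tau_\nu,\delta/2]$, and $\theta_\nu=v_g$ on $[3\delta/4,\delta]$. Thus $\theta_\nu$ is an $L$-broken solution issued from $h$, with breaks at $0$ and $2\tau_\nu$.

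It remains to compare $\theta_\nu$ with $v_g$.

On $[0,2\tau_\nu)$, both functions tend to $g$ in $H^j(-\rho,\rho)$, uniformly in time, and their norms in $L^4_tL^\infty(-\rho,\rho)$ tend to zero.

On $[2\tau_\nu,\delta/2]$, they solve the Cauchy problem on the line with data $f_\nu$ and $v_g(2\tau_\nu)$. Both data tend to $g$ in $H^j$, so continuous dependence applies.

On $[\delta/2,\delta]$, we use that $v_{f_\nu}\to v_g$ in $C([0,\delta],L^2)$, together with the uniform analytic bounds of Lemma 5. It follows that the outputs in (28) tend to $Y_g$ in $C^\infty([\delta/2,\delta])$ and are bounded in $\|\cdot\|_{\rho+1}$ on this interval. Theorem 1(i) gives the convergence. ∎

*Step 3. Passage to the limit.*

Put $L_n=R(n)+1>n$. We construct $L_n$-broken solutions $\theta^n$ on $[0,T]$, issued from $\theta_0$, such that $\theta^n(T)=0$ and
$$
|\theta^{n+1}-\theta^n|_{\min(k,n),\,n}\le2^{-n}. \tag{29}
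$$

For $n=1$, let $g=\chi\theta_0$, with $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-L_1,L_1]$. Take $\theta^1=\Theta[\phi Y_g]$ for $t>0$ and $\theta^1(0)=g$. Here $\phi$ is a cutoff equal to $1$ near $0$, whose support ends before $T$ and before the time $\tau_0$ of Lemma 5.

Suppose $\theta^n$ is given, with breaks $t_i$ and data $g_i$. At each break, apply Lemma 8 with
$$
\rho=n,\qquad g=g_i,\qquad h=\theta^n(t_i^-),\qquad L=L_{n+1},\qquad j=\min(k,n).
$$
Choose $\delta$ so small that $t_i+\delta<t_{i+1}$ and $\theta^n(t)=v_{g_i}(t-t_i)$ on $[t_i,t_i+\delta]$. Replace $\theta^n$ on this interval by $\theta_\nu(\cdot-t_i)$. This changes neither the left limits at the old breaks nor the value at $T$. The result $\theta^{n+1}$ is an $L_{n+1}$-broken solution issued from $\theta_0$. Since there are finitely many breaks, (29) holds for $\nu$ large.

Fix $\rho>0$ and an integer $j\le k$. For $n\ge\rho$, the function $\theta^n$ solves (1) on $[0,T]\times(-\rho,\rho)$, with end values $\theta_0$ and $0$. By (29), the sequence converges in $C([0,T],H^j(-\rho,\rho))\cap L^4(0,T;L^\infty(-\rho,\rho))$. The cubic terms then converge in $L^1(0,T;L^2(-\rho,\rho))$. The limit therefore belongs to $\mathcal S^k([0,T])$ and joins $\theta_0$ to $0$. This proves Theorem 6. ∎

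## 5. Examples

*The soliton.* Take $y=(\kappa e^{i\kappa^2t},0)$ with $\kappa>0$. The recurrence (9) gives $a_n=0$ for $n\ge1$, so $A=\kappa e^{i\kappa^2t}$ does not depend on $\alpha$. The solution of (11) has $Q=A\cosh(\kappa(x-\beta))/\cosh(\kappa x)$. Hence $\Theta[y]=\kappa e^{i\kappa^2t}/\cosh(\kappa x)$. A single term of (10) produces the soliton on the whole line.

*The first nonlinear term.* For $y=(0,y_1)$, the even coefficients vanish, and
$$
a_1=y_1,\qquad a_3=-iy_1',\qquad a_5=-y_1''-|y_1|^2y_1 .
$$
One iteration of (11) gives $\mathcal N(A)=A-\frac{11}{120}|y_1|^2y_1x^5+O(x^7)$. Thus $\partial_x^5\theta(t,0)=-y_1''-12|y_1|^2y_1$, as one also finds directly from (1). Dropping the cubic terms in (9) and (20) gives back the series of Martin, Rosier and Rouchon (2014).

*The width of the strip.* The bound in Theorem 1(i) fails for every $r>R$, even among solutions defined on the whole line. For $\kappa\ge1$, let $\theta_\kappa=\kappa e^{i\kappa^2t}/\cosh(\kappa(x-r))$. Since $(\kappa R)^{2p}\le(2p)!\,e^{\kappa R}$, its output satisfies
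$$
|y^{(p)}(t)|\le4\kappa^{2p+2}e^{-\kappa r}\le4\kappa^2e^{-\kappa(r-R)}\,\frac{(2p)!}{R^{2p}} .
$$
So (13) holds with $M\to0$ as $\kappa\to\infty$, while $|\theta_\kappa(t,r)|=\kappa$.

*The sign of the nonlinearity.* The defocusing equation $i\theta_t+\theta_{xx}-2|\theta|^2\theta=0$ has the solution $\kappa e^{2i\kappa^2t}\tan(\kappa x)$, whose output $(0,\kappa^2e^{2i\kappa^2t})$ is entire. The uniqueness argument in Step 4 of the proof of Theorem 1 does not depend on the sign. For $\kappa\ge\pi/2$, no smooth solution on $I\times[0,1]$ can therefore have this output. The focusing sign enters the proof of Theorem 1 through the positivity of $1+K_xK_x^*$.
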